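# How Many Workshares Can Count? Limits on Splitting a Fixed Reward per Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Reward Splitting (PRS), due to Aumayr et al., records low-difficulty workshares on a longest-chain blockchain and divides each height's fixed reward among them. More workshares measure mining power more accurately and make income steadier. We show that incentives cap this benefit.

We keep the protocol layer of PRS, whose workshares carry no timestamps, and assume no network delay. We consider every anonymous rule that reads boundedly many heights and divides a height's reward among that height's work objects. A rule may burn rewards only when the record shows a fork or a late workshare. Its *effective sample size* is the factor by which it reduces a miner's variance relative to Bitcoin.

If honest mining is a best response for a coalition of power $\rho\le1/2$, the effective sample size is at most $13/\rho$, for every workshare rate and every eligibility window. If the rule also never burns, it pays nothing to workshares in honest executions. A rule that never burns and has effective sample size at least $40/\rho$ concedes an extra $\rho^2/(100(D+2))$ of all rewards, where $D$ is the number of heights it reads on either side. PRS has $D=0$, so its equilibrium error does not vanish as its parameters grow.

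The order $1/\rho$ is optimal. For $\rho\le10^{-3}$ and a sufficient workshare rate, we give a rule with burning that settles after two blocks, is an exact equilibrium against all strategies, and has effective sample size at least $1/(43\rho)$.

## 1 Introduction

A proof-of-work reward rule has two tasks. It should make honest mining a best response, and it should pay miners steadily enough that they do not need pools. Bitcoin falls short on both: selfish mining is profitable for large miners [6], and each reward goes to a single lottery winner.

FruitChains [10] addresses both tasks by paying for frequent low-difficulty objects, but its guarantee needs long windows. Aumayr, Avarikioti, Karakostas, Kreder and Shastry [1] propose a faster design with two layers. The protocol layer records *workshares* in blocks and leaves fork choice alone. The reward layer, PRS, divides each height's reward in proportion to the work recorded at that height. They argue that PRS is an approximate Nash equilibrium for large parameters. They treat its accuracy as a matter of storage: against a 35% adversary, for example, they budget 10,242 workshares per height.

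We ask how accurate the best reward layer on this protocol layer can be. The answer is governed by the size of the coalition to be deterred. *In equilibrium, a fixed reward per height supports only about $1/\rho$ samples, however many are recorded.*

The obstacle is an ambiguity in the record. Suppose a block lists few workshares and the next block lists more from the same height. The first block's miner may have censored them. Alternatively, the height may have been short, and someone mined the extra workshares afterwards. To deter censorship, the rule must take money from the objects listed on time. At a short height, this response is cheap to provoke by forgery. We show that the rule must therefore leave much of a short height's reward to its block. A fraction of order $\rho$ of all heights are short in this sense, and they keep the lottery alive.

The matching rule gives the block extra weight and burns part of the reward when workshares are late. The burn weakens as the *next* height gets longer, at the same rate as forgery gets cheaper.

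**Summary of Contributions and Roadmap.** Our results concern the *splitting rules* and the zero-delay model of Section 2.

- We prove that an equilibrium against power $\rho\le1/2$ has effective sample size at most $13/\rho$. For rules that never burn, we prove a version for approximate equilibria (Theorem 1).
- We prove that a rule that never burns can be an exact equilibrium only if it pays blocks alone in honest executions (Theorem 2).
- We introduce Discounted Splitting (Section 3). For $\rho\le10^{-3}$ and enough workshares, it is an exact equilibrium and meets the first bound up to a constant factor (Theorem 3).
- We show that PRS, at every sufficiently high workshare rate, concedes an extra $\rho^2/200$ of all rewards (Section 5).

## 2 Model and Notation

| Symbol | Description |
|---|---|
| $\alpha$, $\rho$ | adversarial power and its upper bound; $\bar\rho=1-\rho$ |
| $q=1/p$ | expected number of work objects per block, $q>1$ |
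| $N$ | workshares at an honest height: $\Pr[N=n]=p(1-p)^n$ |
| $B_h$ | the chain's block at height $h$ |
| $R$ | recency window |
| $D$ | number of heights a rule reads on either side |

### 2.1 Execution Model

**Mining.** Time proceeds in steps, and each step yields one work object. It belongs to the adversary with probability $\alpha$ and is honest otherwise. Independently, it is a block with probability $p$ and a workshare otherwise. Given its type, its hash is independent of everything else.

Before the step, each side fixes a *candidate*, consisting of a parent block and a list of objects. The list is ignored if the object turns out to be a workshare. An object's height is its parent's height plus one.

**Recording.** A block of height $j$ may list workshares of heights $j-R,\dots,j$. It may also list *uncles*, which are blocks of heights $j-R,\dots,j-1$ outside its chain. A listed object must have its parent on that chain and must not have been listed on it before.

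The protocol of [1] also admits some objects with off-chain parents. This makes no difference here, since our attacks never create them and our rule ignores them.

**Parties.** Honest miners publish at once, extend a longest public chain, and list every public object they can. There is no network delay. The adversary may choose any valid candidate, publishes its objects whenever it likes or never, and breaks ties between longest chains. Publishing an object also publishes everything it refers to.

### 2.2 Splitting Rules

The *record* of height $h$ consists of $B_h$ and the unordered collection of listed objects of height $h$. It shows each object's type, hash and *delay*, which is the height of the listing block minus $h$. It does not show who mined an object. A workshare is *timely* if its delay is 0 and *late* otherwise.

**Definition 1 (Splitting rule).** A splitting rule of reach $D$ maps the records of heights $h-D,\dots,h+D$ to nonnegative payments to the objects in the record of $h$. The payments sum to at most 1. They sum to exactly 1 if these records contain no uncle and no late workshare. The rule is *budget-balanced* if they always sum to 1.

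Height $h$ is *settled* once the chain reaches height $h+D+R$. The definition allows weights based on intrinsic work, staleness discounts, and bonuses for the block.

**Definition 2 (Effective sample size).** Let $w_o$ be the payment to object $o$ at a height $h>D$ of an honest execution. Then
$$n_{\rm eff}=1\Big/\mathbb E\sum_o w_o^2 .$$

In an honest execution, owners are independent of each other and of the records. A miner of power $x$ therefore has uncorrelated incomes at different heights, each with variance $x(1-x)/n_{\rm eff}$. Bitcoin has $n_{\rm eff}=1$, and an equal split among exactly $n$ samples would have $n_{\rm eff}=n$.

### 2.3 Game Theoretic Model

We use relative rewards, in the linearized form of [12]. The adversary's *surplus* at height $h$ is
$$u_h=(\text{payment to the adversary})-\alpha\cdot(\text{total payment}).$$

**Definition 3 (Advantage).** Let $\mathcal S_t$ be the set of settled heights on the honest chain after $t$ steps. The advantage of a strategy is
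$$\limsup_{t\to\infty}\ \mathbb E\sum_{h\in\mathcal S_t}u_h\Big/\mathbb E|\mathcal S_t|.$$
Honest mining is a $\rho$-coalition-safe $\epsilon$-Nash equilibrium if every strategy of power $\alpha\le\rho$ has advantage at most $\epsilon$. The equilibrium is *exact* if $\epsilon=0$.

Honest mining has advantage 0. For a budget-balanced rule, the advantage is the adversary's long-run fraction of the rewards minus $\alpha$.

## 3 The Discounted Splitting Rule

Fix $0<\rho\le10^{-3}$ and $q\ge\rho^{-1}\ln(1/\rho)$. Set
$$R=1,\qquad m=16\rho q,\qquad \beta=2\sqrt\rho,\qquad \theta(n)=\frac{4q}{q+n}.$$
Then $1\le m\le q$, $p\le\rho$ and $63\rho\le\beta\le0.07$.

**Discount.** Let $n_h$ and $L_h$ be the numbers of timely and late workshares in the record of $h$. Set $F_h=0$ if the record of $h-1$, $h$ or $h+1$ contains an uncle. Otherwise set
$$F_h=\frac{n_h+m}{n_h+m+\theta(n_{h+1})L_h}.$$

**Reward rule.** The block $B_h$ and each timely workshare receive, respectively,
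$$F_h\left(\beta+\frac{(1-\beta)m}{n_h+m}\right)\qquad\text{and}\qquad F_h\,\frac{1-\beta}{n_h+m}.$$
Other objects receive nothing, and the remainder is burnt. Thus the block earns a small bonus and also counts as $m$ workshares. The rule has reach 1 and settles height $h$ at height $h+2$.

## 4 Theoretical Analysis

### 4.1 Main Theorems

**Theorem 1 (Sampling limit).** *Let $0<\rho\le1/2$. Take any $q$ and $R$, and any splitting rule of reach $D$.*

1. *If no strategy of power $\rho$ has positive advantage, then $n_{\rm eff}\le13/\rho$.*
2. *If the rule is budget-balanced and $n_{\rm eff}\ge40/\rho$, then some strategy of power $\rho$ has advantage at least $\rho^2/(100(D+2))$.*

**Theorem 2 (Burning is necessary).** *Let $0<\rho<1$. Take any $q$ and $R$, and any budget-balanced splitting rule. If no strategy of power $\rho$ has positive advantage, then in honest executions the rule almost surely pays each height's whole reward to its block.*

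**Theorem 3 (Tightness).** *Let $0<\rho\le10^{-3}$ and $q\ge\rho^{-1}\ln(1/\rho)$. Under Discounted Splitting, honest mining is an exact $\rho$-coalition-safe Nash equilibrium, and $n_{\rm eff}\ge1/(43\rho)$.*

Statements about honest executions disregard the first $D$ heights. Sections 4.2–4.4 prove Theorems 1 and 2, with $\alpha=\rho$. None of their attacks publishes a fork, so tie-breaking plays no role in them. Sections 4.5–4.7 prove Theorem 3.

### 4.2 Forging Late Workshares

An *$(a,L)$-record* has a block, $a$ timely workshares and $L$ workshares of delay 1. If $R=0$, the late workshares are simply absent and nothing below changes.

Give height $h$ such a record, and draw all hashes and all other records from their honest law. Let $T(a,L)$ be the expected total payment to the block and the timely workshares. Let $\Lambda(a,L)$ be the expected total payment to the late workshares. Let $b(n)$ be the expected payment to the block in an $(n,0)$-record, so that $b(0)=1$.

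The procedure $\mathsf{Forge}(L)$ starts when $B_h$ is found. The adversary keeps mining on $B_{h-1}$ and discards any blocks it finds. Once it holds $L$ new workshares, it publishes them and resumes honest mining. If an honest block arrives first, it discards them, resumes honest mining, and the procedure *fails*.

**Lemma 1.** *Let $q\ge100$ and $y=pL\bar\rho/(\rho(1-p))$. Under $\mathsf{Forge}(L)$, the record of $h+1$ has its honest law. The failure probability is at most $y$, and*
$$\mathbb E\,u_{h+1}\ge-\rho\,(0.11+1.93\,y).$$

*Proof.* Draw the types of the successive objects of height $h+1$ from a separate independent sequence. The number $N'$ of workshares at that height then has the law of $N$.

Let $Z$ be the number of honest objects that precede the $L$-th forged workshare if forging is never interrupted. It is independent of $N'$, and $p\,\mathbb EZ=y$. Failure means $N'<Z$, which has probability at most $y$.

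The first $\min(Z,N'+1)$ objects of height $h+1$ are honest. The owners of the other objects are independent of the records, so those objects contribute no expected surplus.

Records are unordered. Hence, given $Z$ and $N'$, the initial honest objects receive at most 1 in total, and at most $Z/N'$ in expectation when $N'\ge1$. With $j_0=\lceil q/10\rceil$, their expected payment is at most
$$\Pr[N'<j_0]+\mathbb EZ\sum_{j\ge j_0}\frac{p(1-p)^j}{j}\le0.11+y\left(\frac1{10}+\int_{0.1}^\infty\frac{e^{-x}}x\,dx\right).$$
The integral is less than $1.83$. ∎

**Fact 1.** *For $c,\lambda>0$,*
$$\mathbb E\,(c-\lambda pN)_+^2\ge\frac{c^3}{3\lambda}\left(1-\frac c{4\lambda}\right).$$

*Proof.* We have $\Pr[pN\ge x]\le e^{-x}$, so the left side is at least $\int_0^{c/\lambda}(c-\lambda x)^2e^{-x}dx$. Now use $e^{-x}\ge1-x$. ∎

### 4.3 The Sampling Limit

We prove Theorem 1. By Cauchy–Schwarz,
$$1/n_{\rm eff}\ge\mathbb E\frac1{N+1}=\frac{\ln q}{q-1}.$$
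If $q<100$, this gives $n_{\rm eff}<22<13/\rho$, and both parts hold. So assume $q\ge100$. By Jensen's inequality,
$$1/n_{\rm eff}\ge\mathbb E\,b(N)^2.\tag{1}$$

Each attack below is launched at every $(D+2)$-th height $h$, with honest mining in between. The other records within distance $D$ of $h$ keep their honest law. Apart from the attacked heights and their successors, owners are independent of all records, so the expected surplus is zero.

The surpluses of successive periods are bounded, stationary and finitely dependent. Hence the advantage is $\mathbb E[u_h+u_{h+1}]/(D+2)$. We compute this expectation as the change relative to honest mining.

**Exact equilibria.** Fix $n\ge1$ and consider two attacks.

*Censor.* While height $h$ has exactly $n$ workshares, the adversary lists none of them. If it finds the block at that point, the result is a $(0,n)$-record. The owners of the workshares are independent of the records. So on this event the expected surplus changes from $\bar\rho\,b(n)$ to $\bar\rho\,T(0,n)$. Since the attack is not profitable,
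$$T(0,n)\le b(n).$$

*Forge.* If the first object of height $h$ is an honest block, the adversary runs $\mathsf{Forge}(n)$. Without the attack, $u_h=-\rho$. On success, $u_h$ rises by at least $\rho$ times the amount taken from the block, an amount that lies in $[0,1]$. Since this attack is not profitable either, Lemma 1 gives
$$\rho\,(1-T(0,n)-y)-\rho\,(0.11+1.93y)\le0 .$$

Put $r=\rho/\bar\rho$. The two inequalities yield $b(n)\ge0.89-2.93y\ge0.89-3pn/r$. By (1) and Fact 1,
$$1/n_{\rm eff}\ge0.078\,r\,(1-0.075r)\ge0.078\,\rho>\rho/13,$$
where we used $0.075r\le\rho$. This proves part 1.

**Approximate equilibria.** The forgery above is triggered only by empty heights, so its gain shrinks as $q$ grows. For budget-balanced rules we can match the two attacks more efficiently. Let
$$\varphi(n)=(0.78-1.5\,pn/\rho)_+,\qquad S=\{n:\varphi(n)>b(n)\}.$$
Note that $0\notin S$. All sums over $(a,L)$ below range over $n=a+L\in S$.

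*Censor.* Whenever the number of workshares at height $h$ lies in $S$, the adversary lists only its own. It finds the block with $a$ workshares of its own and $L$ honest ones with probability
$$\pi(a,L)=\rho\,p(1-p)^{n}\binom na\rho^a\bar\rho^L .$$
Its expected payment is then $1-\Lambda(a,L)$ in place of $b(n)+\frac an(1-b(n))$. The gain is
$$\Gamma_1=\sum_{a,L}\pi(a,L)\left[\frac Ln\,(1-b(n))-\Lambda(a,L)\right].$$

*Forge.* If height $h$ ends with $a$ workshares, whoever mined them and the block, the adversary runs $\mathsf{Forge}(L)$ with probability $\pi(a,L)/\Pr[N=a]$. This is a valid randomization, because
$$\sum_L\frac{\pi(a,L)}{\Pr[N=a]}\le\sum_{L\ge0}\binom{a+L}a\rho^{a+1}\bar\rho^L=1 .$$
On success the adversary owns all late workshares, while the other owners are independent of the records. By Lemma 1, the gain satisfies
$$\Gamma_2\ge\sum_{a,L}\pi(a,L)\Big[\bar\rho\,(\Lambda(a,L)-y)-\rho\,(0.11+1.93y)\Big].$$

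In $\bar\rho\,\Gamma_1+\Gamma_2$ the unknown payments $\Lambda$ cancel. For fixed $n$, the weights $\pi(a,L)$ sum to $\rho\Pr[N=n]$, and the mean of $L$ under them is $\bar\rho n$. Therefore
$$\bar\rho\,\Gamma_1+\Gamma_2\ge\rho\bar\rho^2\sum_{n\in S}\Pr[N=n]\left[1-b(n)-\frac{0.11\rho}{\bar\rho^2}-\frac{1+0.93\rho}{1-p}\cdot\frac{pn}\rho\right].$$
Since $\rho\le1/2$ and $p\le0.01$, the bracket is at least $\varphi(n)-b(n)$.

Let $\|\cdot\|$ be the $L^2$ norm under the law of $N$. Fact 1 gives $\|\varphi\|\ge0.314\sqrt\rho$. By (1), $\|b\|\le\sqrt{\rho/40}\le0.159\sqrt\rho$. As $0\le\varphi\le0.78$,
$$\mathbb E(\varphi-b)_+\ge\frac{\mathbb E[\varphi(\varphi-b)]}{0.78}\ge\frac{\|\varphi\|(\|\varphi\|-\|b\|)}{0.78}\ge0.062\,\rho .$$
Finally, $\bar\rho^2/(1+\bar\rho)\ge1/6$. Hence
$$\max(\Gamma_1,\Gamma_2)\ge0.0103\,\rho^2,\tag{2}$$
which proves part 2. ∎

### 4.4 Necessity of Burning

We prove Theorem 2. Suppose that, for some $n\ge1$, a workshare at an honest height with $n$ workshares has expected payment $v>0$.

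Give height $h$ a record with $n$ workshares, all timely except possibly one, called $s$. Draw the hashes and the other heights from their honest law. Let $w_i$ be the payment to $s$ when its delay is $i$. Delay $R+1$ means that $s$ is unrecorded, so $w_{R+1}=0$. Also $\mathbb Ew_0=v$.

Let $J\ge1$ be the least index such that height $h+J$ contains an honest object, and put
$$f(i)=\mathbb E\,w_{\min(J,i)}.$$
Take the largest $j$ with $\mathbb Ew_j>0$. The event $J>j$ has positive probability given any counts and hashes. Hence
$$f(j)-f(j+1)=\mathbb E[w_j;\,J>j]>0 .$$
So $f(i)\ne f(0)=v$ for some $1\le i\le R+1$. Either sign gives an attack.

**If $f(i)<v$, censor.** Suppose height $h$ begins with $n-1$ adversarial workshares followed by an honest workshare $s$. The adversary omits $s$ from its next candidate. If that candidate becomes $B_h$, it keeps omitting $s$ until an honest object is found or the chain reaches height $h+i-1$. In all other respects it is honest.

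When the candidate becomes $B_h$, the delay of $s$ is $\min(J,i)$. By budget balance, the adversary's expected payment at $h$ rises from $1-v$ to $1-f(i)$.

For the other heights, condition on the numbers of adversarial and honest objects at each. These numbers determine $J$. Given them, ownership within each such height is uniform and independent of the records. By budget balance, the adversary expects its fraction of that height's objects, just as under honest mining.

**If $f(i)>v$, withhold.** Suppose height $h$ begins with $n-1$ honest workshares followed by an adversarial workshare $s$. For one step the adversary keeps $s$ private but lists it in its own candidate. Unless that step yields an honest block, it publishes $s$, and the record is unchanged.

If the step yields an honest block, the adversary publishes $s$ with probability $\bar\rho$ before each later step. It publishes at the latest when the chain reaches height $h+i-1$, and it does not list $s$ before publishing it.

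The delay of $s$ has the same joint law with the other records as in the first attack. So the adversary's expected payment at $h$ rises from $v$ to $f(i)$. Owners at other heights are independent of the records.

In both cases the triggering event has positive probability. Repeating the attack every $D+R+2$ heights gives positive advantage. ∎

### 4.5 Forks under Discounted Splitting

We turn to Theorem 3. Fix a strategy of power $\alpha\le\rho$ and a horizon $t$. Let $B_0,\dots,B_K$ be the honest chain after step $t$, so that heights $1,\dots,K-2$ are settled. We let the execution continue past $t$ when defining auxiliary quantities.

Before a step, let $H$ be the greatest height of a public block and $M$ the greatest height of any block. The step is:

- *hidden* if $M>H$;
- *stale* if $M=H$ and the adversary's candidate has height at most $H$;
- *regular* otherwise.

A block is *plain* if it is the first of its height and is found in a non-hidden step. Otherwise it is *irregular*. So the irregular blocks are those found in hidden steps, together with the adversarial blocks found in stale steps. Each honest block raises $H$ by one, and each height has at most one honest block.

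An irregular block found by step $t$ is *bad* in either of two cases:

- it is adversarial and found in a hidden step;
- it is *lucky*, meaning that some nonempty initial segment of the blocks found after it has at least as many adversarial blocks as honest ones.

By the gambler's ruin formula, a new block is lucky with probability $\alpha+(1-\alpha)\frac{\alpha}{1-\alpha}=2\alpha$, whatever the past. If an irregular block of height $c$ is not of the first kind, then $H\ge c$ just after it is found.

**Lemma 2.** *Let $c<K$, and suppose that one of the following holds.*

*(a) $B_{c+1}$ is plain or honest, and a block $X\ne B_c$ of height $c$ is public when $B_{c+1}$ is found.*

*(b) $B_c$ is neither plain nor honest.*

*Then an uncle of height $c$ is recorded, or there is a bad block of height $c-1$ or $c$.*

*Proof.* We may assume that, up to step $t$, no adversarial block of height $c-1$ or $c$ is found in a hidden step.

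(a) The block $B_{c+1}$ is found while $H=c$. Suppose it is adversarial. The later of $X$ and $B_c$ is irregular, and no honest block is found between it and $B_{c+1}$. So it is lucky.

Suppose $B_{c+1}$ is honest. If $X$ has parent $B_{c-1}$, then $B_{c+1}$ lists $X$. Otherwise $X$ and $B_c$ have different parents. Let $P$ be the later of these parents, which is irregular.

We claim that one of $X,B_c$ is adversarial and found after $P$. If not, the child of $P$ is honest, and the other block is adversarial and found before $P$. That block is found in a non-hidden step, so $H\ge c-1$ from then on. Hence $P$ is adversarial. It too is found in a non-hidden step, so $H\ge c$ at that time. But then $P$ cannot acquire an honest child, a contradiction.

Between $P$ and this adversarial block, $H$ stays in $\{c-1,c\}$. At most one honest block intervenes, so $P$ is lucky.

(b) The block $B_c$ is adversarial and found in a stale step, so another block of height $c$ was already public. If $B_{c+1}$ is honest, apply (a).

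Otherwise, let $r\ge1$ be the number of consecutive adversarial blocks that follow $B_c$ on the chain. Just before the chain's next honest block is found, or at the horizon if there is none, $H=c+r$. So at most $r$ honest blocks and at least $r$ adversarial blocks have been found since $B_c$. Hence $B_c$ is lucky. ∎

Call a settled height $h$ *lost* if some bad block has height in $[h-2,h+1]$. Call it *burnt* if it is not lost and $F_h=0$, and *live* otherwise. If $h$ is not lost, the first blocks of heights $h$ and $h+1$ are plain. For a live height, Lemma 2 also gives:

- **(L1)** Each of $B_h$ and $B_{h+1}$ is plain or honest.
- **(L2)** Every honest workshare of height $h$ found before $B_h$ has parent $B_{h-1}$.
- **(L3)** If $B_h$ is adversarial, then no honest block has height $h$.

Here (L1) is part (b) with $c=h$ and $c=h+1$. Then (L2) and (L3) are part (a) with $c=h-1$ and $c=h$.

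### 4.6 Stale Mining and Censorship

Consider a height with $a$ adversarial and $k$ honest timely workshares and no discount. Depending on who owns the block, its surplus is
$$U_{\rm hon}(a,k)=\frac{(1-\beta)a}{a+k+m}-\alpha\qquad\text{or}\qquad U_{\rm adv}(a,k)=\beta+\frac{(1-\beta)(a+m)}{a+k+m}-\alpha .$$
Both functions are nondecreasing in $a$ and nonincreasing in $k$. Moreover $U_{\rm adv}\ge U_{\rm hon}+\beta\ge\beta-\alpha$.

*Round $h$* consists of the non-hidden steps with $H=h-1$. It exists exactly when the first block of height $h$ is plain, and it ends with that block. Let $a_h$ and $k_h$ count the adversarial and honest workshares of height $h$ found in the round. Given the history at the start of the round, $a_h+k_h$ has the law of $N$.

Let $Y_h$ be $U_{\rm hon}(a_h,k_h)$ or $U_{\rm adv}(a_h,k_h)$, according to who ends the round. Set $Y_h=0$ if there is no round. For a step $s$ in round $h$, let $\nu_s$ be the number of workshares of height $h$ found earlier in the round.

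**Lemma 3.** *Summing $Y_h$ over the rounds completed by step $t$,*
$$\mathbb E\sum_hY_h\le1-\alpha\,\mathbb E\sum_{\text{stale }s\le t}\left(\frac{p\beta}2+\frac1{4(q+\nu_s)}\right).$$

*Proof.* Let $W(a,k)$ be the expected value of $Y_h$ when the current counts are $(a,k)$ and all remaining steps of the round are regular. By symmetry, $W(0,0)=0$. We have $W(a,k)=\alpha x+(1-\alpha)x'$, where
$$x=pU_{\rm adv}(a,k)+(1-p)W(a+1,k),\qquad x'=pU_{\rm hon}(a,k)+(1-p)W(a,k+1).$$

Track the sum of the completed $Y_h$, plus $W$ of the current round if there is one. Hidden steps leave this quantity unchanged, and regular steps leave it unchanged in expectation. A stale step changes it in expectation by $-\alpha(1-\alpha)(x-x')$.

Changing the owner of one workshare and applying Jensen's inequality gives
$$W(a+1,k)-W(a,k+1)=\mathbb E\,\frac{1-\beta}{a+k+1+N+m}\ge\frac{1-\beta}{2(q+a+k)} .$$
Hence $(1-\alpha)(x-x')\ge p\beta/2+1/(4(q+a+k))$. The lemma follows because $W\ge-1$. ∎

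Let $e_h$ count the adversarial workshares of height $h$ found in hidden steps before the first block of that height. Put $\tilde a_h=a_h+e_h$, and define $\tilde Y_h$ like $Y_h$ with $\tilde a_h$ in place of $a_h$. When round $h$ exists,
$$\tilde Y_h\le Y_h+\frac{e_h}{a_h+k_h+m}.\tag{3}$$

We next bound the gain from censorship. Suppose that round $h$ ends with an adversarial block, that round $h+1$ begins by step $t$, and that no honest block has height $h$. All of this is known when round $h+1$ begins.

Let the block list $a'\le\tilde a_h$ adversarial and $k'\le k_h$ honest workshares of height $h$. Put
$$U=U_{\rm adv}(a',k'),\qquad z=\frac{k_h-k'}{a'+k'+m}.$$
Let $G$ count the workshares found from the start of round $h+1$ until the next block of any height. Set $Q_h=U$ if that block is adversarial, and $Q_h=U/(1+\theta(G)z)$ otherwise.

Let $\xi_h$ be $Q_h$ minus its conditional expectation at the start of round $h+1$. For all other heights set $\xi_h=0$. Then $|\xi_h|\le1$ and $\mathbb E\xi_h=0$.

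**Lemma 4.** *Whenever $Q_h$ is defined, $0\le Q_h\le\tilde Y_h+\xi_h$.*

*Proof.* The count $G$ has the law of $N$ and is independent of the next block's owner. So $\mathbb E[1/\theta(G)]\le1/2$. By concavity of $x\mapsto x/(x+z)$, the conditional expectation of $Q_h$ is at most
$$U\left(\alpha+\frac{1-\alpha}{1+2z}\right)=U\,\frac{1+2\alpha z}{1+2z}.$$
Also $0<U\le\min\{1,(1+z)\tilde Y_h\}$.

If $z\le1$, then $(1+z)(1+2\alpha z)\le1+2z$, so the expectation is at most $\tilde Y_h$. If $z>1$, it is at most $\alpha+\frac23\tilde Y_h$. This is again at most $\tilde Y_h$, since $\tilde Y_h\ge\beta-\alpha\ge3\alpha$. ∎

### 4.7 Incentive Compatibility

We charge every remaining gain to an object found in a hidden or stale step. Objects found by step $t$ receive the following cumulative credits.

| Object | Credit |
|---|---|
| irregular block | $4\alpha$ |
| bad block | $12$ |
| honest block in a hidden step | $-\beta$ |
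| adversarial workshare in a hidden step | $p+\frac1{N_1+m}+\frac1{N_2+m}$ |
| adversarial workshare in a stale step $s$ | $\frac1{4(q+\nu_s)}$, plus $\frac p4$ unless it is ordinary |

Here $N_1=a_h+k_h$ if the workshare is counted in $e_h$ and round $h$ exists. Otherwise that term is omitted. The count $N_2$ is the number of honest workshares found after the workshare and before the next honest block.

A workshare is *ordinary* if the next step yields an honest workshare and the next block found is honest. It fails to be ordinary with probability at most $2\alpha+p$.

**Lemma 5.** *In every execution,*
$$\sum_{h=1}^{K-2}u_h\le\sum_hY_h+\sum_h\xi_h+(\text{total credit})+8,$$
*where $Y_h$ is summed over the rounds completed by step $t$.*

*Proof.* Let $I_h=1$ if an honest block of height $h$ is found in a hidden step, and $I_h=0$ otherwise. For every settled $h$ we show that
$$u_h\le\tilde Y_h+\xi_h-\beta I_h+\tfrac14(\Delta_{h+1}-\Delta_h)+c_h,\tag{4}$$
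where $c_h$ is drawn from the positive credits. The quantity $\Delta_h\ge0$ is defined in Case 5 and is zero at all other heights.

*Case 1: $h$ is lost.* Take $c_h=3$. Each bad block pays this for at most four heights.

*Case 2: $h$ is burnt.* Then $u_h=0$. Take $c_h=\alpha$, drawn from an irregular block of height in $[h-1,h+1]$. If $Q_h$ is defined, then $I_h=0$ and Lemma 4 gives (4). Otherwise $\xi_h=0$ and $\tilde Y_h\ge\beta I_h-\alpha$.

*Case 3: $h$ is live and $B_h$ is adversarial.* By (L1) and (L3), $B_h$ ends round $h$, $Q_h$ is defined, and $I_h=0$. If the first block found in round $h+1$ is adversarial, then $u_h\le U=Q_h$.

If that block is honest, it is $B_{h+1}$ by (L1). By (L2) it lists all $k_h-k'$ omitted honest workshares. Also $n_{h+1}\le G+e_{h+1}$. The function $n\mapsto1/(1+\theta(n)z)$ is nondecreasing with slope at most $p$, so
$$u_h\le Q_h+p\,e_{h+1}.$$
Lemma 4 gives (4), with $c_h$ drawn from the credits $p$ of those $e_{h+1}$ workshares.

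*Case 4: $h$ is live and $B_h$ is honest but not plain.* Then round $h$ ends with an adversarial block, $I_h=1$, and $\xi_h=0$. All steps after that block, up to the one that yields $B_h$, are hidden.

Let $e^+$ count the adversarial workshares of height $h$ found in these steps. Let $k^+\ge k_h$ count all honest workshares of height $h$. By (L2), $B_h$ lists all $k^+$ of them. Therefore
$$u_h\le\max\{0,\,U_{\rm hon}(\tilde a_h+e^+,k^+)\}\le\tilde Y_h-\beta+\alpha+\frac{e^+}{k^++m}.$$
Draw $\alpha$ from $B_h$. Each of the $e^+$ workshares has $N_2\le k^+$, so their $N_2$-credits cover the last term.

*Case 5: $h$ is live and $B_h$ is honest and plain.* Then $I_h=\xi_h=0$. The block lists all $k_h$ honest workshares, and $\tilde a_h-w$ adversarial ones for some $w\ge0$. Define
$$\Delta_h=(k_h+m)\left(\frac1{n_h+m}-\frac1{n_h+w+m}\right).$$
Then $u_h=F_hU'$, where $U'=U_{\rm hon}(\tilde a_h-w,k_h)=\tilde Y_h-(1-\beta)\Delta_h$. Let $j$ count the recorded late workshares of height $h$ found after $B_h$, so that $L_h\le w+j$.

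If $U'\ge0$, then $u_h\le U'$. If $U'<0$, then $u_h\le U'+\alpha(1-F_h)$ and $(k_h+m)/(n_h+m)\ge1/2$. In the latter case, subadditivity of $x\mapsto x/(1+x)$ and $\theta\le4$ give
$$1-F_h\le\frac{4w}{n_h+w+m}+\min\left\{1,\frac{\theta(n_{h+1})j}m\right\},$$
and the first term is at most $8\Delta_h$. In both cases,
$$u_h\le\tilde Y_h-\frac{\Delta_h}4+\min\left\{\alpha,\ \frac j{4(q+n_{h+1})}\right\}.$$

It remains to cover the last term. If $h+1$ is not live or $B_{h+1}$ is not plain, bound the term by $\alpha$. Except when $h=K-2$, there is then an irregular block of height in $[h-1,h+2]$ to draw this from.

Otherwise, the $j$ workshares were found in stale steps of round $h+1$. Each non-ordinary one is covered by its credit $p/4$. If any is ordinary, then $B_{h+1}$ is honest, so $h+1$ is also in Case 5.

There are at most $k_{h+1}$ ordinary ones, since each is followed by its own honest workshare. Put $\tilde n=\tilde a_{h+1}+k_{h+1}$, which is at least $n_{h+1}$ and at least $\nu_s$ throughout the round. Since $m\le q$, an ordinary workshare found in step $s$ contributes
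$$\frac1{4(q+n_{h+1})}\le\frac1{4(q+\nu_s)}+\frac14\left(\frac1{n_{h+1}+m}-\frac1{\tilde n+m}\right).$$
The first term is its credit, and the second terms add up to at most $\Delta_{h+1}/4$. This proves (4).

Now sum (4). The $\Delta$-terms telescope to at most 0. By (3), the $N_1$-credits cover the differences $\tilde Y_h-Y_h$. Each irregular block pays $\alpha$ for at most four heights, and no other credit is overdrawn.

The unsettled heights account for at most three completed rounds, two terms $\xi_h$ and two credits $-\beta$. These and the exception at $h=K-2$ cost at most 8. ∎

**Proof of Theorem 3.** Splitting the sum over $n$ at $q$ gives
$$\mu:=\mathbb E\frac1{N+m}\le p\left(\frac1m+\ln\frac{q+m}m+1\right)\le p\left(2+\ln\frac1{8\rho}\right)\le p\ln\frac1\rho\le\rho .$$
Each of the $N_1$- and $N_2$-credits has conditional expectation at most $\mu$. We bound the expected credit created in a step, given the past.

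A regular step creates none. A stale step creates at most
$$\alpha\left(\frac1{4(q+\nu_s)}+\frac p4(2\alpha+p)+p\,(4\alpha+24\alpha)\right)\le\alpha\left(\frac1{4(q+\nu_s)}+29\rho p\right).$$
Since $29\rho\le\beta/2$, the loss in Lemma 3 cancels this.

A hidden step creates at most
$$(1-\alpha)p\,(28\alpha-\beta)+\alpha p\,(12+4\alpha)+\alpha(p+2\mu)\le p\left(\rho\Big(42+2\ln\frac1\rho\Big)-2(1-\rho)\sqrt\rho\right).$$
This is negative, because $\sqrt\rho\,(42+2\ln(1/\rho))<1.8$ for $\rho\le10^{-3}$.

Lemmas 3 and 5 now give $\mathbb E\sum_{h\in\mathcal S_t}u_h\le9$ for every $t$. The chain grows with every honest block, so the advantage is at most 0.

Finally, in an honest execution,
$$\frac1{n_{\rm eff}}\le2\beta^2+2m^2\,\mathbb E\frac1{(N+m)^2}+\mu\le8\rho+2p(1+m)+\rho\le43\rho .\qquad∎$$

## 5 Consequences for Proportional Reward Splitting

**Corollary 1.** *Let $0<\rho\le1/2$. For all sufficiently large $q$ and every $R\ge1$, some strategy of power $\rho$ earns at least a fraction $\rho+\rho^2/200$ of the rewards under PRS, in the model of Section 2.*

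*Proof.* PRS is budget-balanced and has reach 0. It weights an object by the number of leading zeros of its hash. An object's weight therefore exceeds the least possible weight by a factor of at most $1+\log_2q$ plus a geometric variable. So the largest payment at a height has expectation $O(\log^2q/q)$, and $n_{\rm eff}\to\infty$. Apply part 2 of Theorem 1. ∎

**Indexing.** We group objects mined on parents of equal height, as the evaluation in [1] does for competing blocks. The specification in [1] instead files a workshare under its parent's height. Under our attacks, this changes only which single block shares a reward with a given group of workshares. That block's expected payment tends to 0 as $q$ grows. The slack in (2) absorbs the difference, so the corollary holds under either reading.

**The equilibrium claim.** The fairness theorem of [1] counts a coalition's work objects, and our results do not contradict it. The passage from that count to an equilibrium needs objects to be paid alike. Under PRS, objects at short heights are paid more. Corollary 1 shows that larger parameters cannot repair this step.

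**Sampling accuracy.** For adversaries of 15% and 35%, the sample sizes computed in [1] are 7,832 and 10,242 workshares per height. By Theorem 1, a splitting rule that is an exact equilibrium at these powers has effective sample size below 87 and 38, respectively.

## 6 Discussion

**Scope of the lower bounds.** The bounds rely on a fixed reward that is paid within its own height. They do not cover averaging over many heights, as in FruitChains, or a fixed price per workshare. They also rely on the protocol layer. Timestamps, references between workshares, caps on inclusion, or honest miners who reject workshares by arrival time would each need a separate analysis.

Theorem 2 is qualitative, and the gain of its attacks can be very small. Part 2 of Theorem 1 gives a gain independent of $q$ and $R$.

**Scope of the construction.** Discounted Splitting shows that the order $1/\rho$ is correct as $\rho\to0$, and that Theorem 2 fails once burning is allowed. It is not a deployment proposal. Its constants are not optimized, and under network delay it would burn some honest rewards.

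**Open questions.** We do not determine the best effective sample size at coalition sizes such as $1/3$. We also do not know whether budget-balanced rules can match part 2 of Theorem 1.

## 7 Related Work

The closest lower bound is Rosenfeld's hopping immunity theorem [11]. It states that a pool dividing a fixed reward within each round is hopping-proof only if it pays the block finder alone. Doger and Ulukus [5] recently quantified hopping gains under deployed pool rules for miners of any size. In both works, an operator sees shares as they arrive, and the hopper can mine outside the pool. Neither holds in our model. Theorem 2 reaches Rosenfeld's conclusion by a different argument, based on censorship and withholding. The observation that short rounds overpay comes from the pool hopping literature.

Schrijvers et al. [13] design an incentive-compatible pool rule that favors the block finder in short rounds. Our block weight $m$ follows that idea. Chen, Papadimitriou and Roughgarden [4] describe how partial solutions can simulate a pool inside the protocol with arbitrary accuracy, and they explicitly set aside the incentive to delay publication. Theorems 1 and 2 show what strategic recording costs when such a scheme is built on the protocol layer of [1].

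Zhang and Preneel [15] identified the dilemma between rewarding attackers and punishing honest miners, and measured it for particular mechanisms. Our paired attacks turn a version of it into an inequality for a whole class of rules. The authors of Colordag [2] observed that censoring fruits is costless in FruitChains, which rules out an exact equilibrium for that protocol.

Penalizing all parties to an ambiguous record is a known remedy, going back to Holmström's budget breaking [7]. Sliwinski and Wattenhofer [14] and Colordag [2] penalize forks, and Tailstorm [8] discounts rewards when the record suggests withholding. Our discount borrows from these designs. They change the consensus structure, as does the low-variance protocol Bobtail [3]. Mueller-Frank, Pan and Tamuz [9] obtain an equilibrium for Bitcoin by changing the prescribed mining strategy. Theorem 3 keeps longest-chain mining and attains the optimal order of variance among splitting rules that are exact equilibria.
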